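\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathsf E}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\oD}{\overline{\Delta}}

\begin{document}

\title{Filtering of processes with periodically correlated increments: arbitrary spectra and a criterion of finite error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean square optimal estimation of $A\xi=\int_0^\infty a(t)\xi(-t)dt$ from the past of $\xi+\eta$, where $\xi$ and $\eta$ have jointly periodically correlated $d$th increments. Luz and Moklyachuk treated this problem under a minimality condition, for functionals that reduce to the $d$th increments. We show that the minimality condition fails for every mean square continuous process. We then solve the problem for arbitrary spectral measures, for correlated signal and noise, and for a weighted summability class of kernels that contains all square integrable $a$ with compact support. We assume that the observed levels carry no information on the increments beyond that contained in the observed increments. A spectral formula gives the least long-run error, finite or infinite, over all initial values of the signal. We find the optimal filter when this error is finite, and the order of growth of the error otherwise.
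\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Signal Extraction, Wold Decomposition, Mean Square Error

\vspace{2ex}
\textbf{AMS 2020 subject classifications.} Primary: 60G35, 60G25, 60G10, Secondary: 62M20, 93E11, 47A35

\section*{Introduction}

Let a signal $\xi(t)$ and a noise $\eta(t)$, $t\in\mathbb R$, have periodically correlated increments of order $d$, with period $T$ and step $\tau T$. We consider the linear estimation of
\[
A\xi=\int_0^\infty a(t)\xi(-t)dt
\]
and of its time shifts from past observations of $\zeta=\xi+\eta$. Both components may contain stochastic trends, so the error need not stay bounded in time.

The filtering theory of stationary processes goes back to Kolmogorov \cite{Kol} and Wiener \cite{Wie}. For stationary increments and for periodic correlation we refer to Yaglom \cite{Yag} and Gladyshev \cite{Gla}. Pierce \cite{Pie79} showed for homogeneously nonstationary scalar series that a finite extraction error requires the differencing operators of the two components to have distinct roots. Bell \cite{Bell} clarified the role of initial values. Bell and Martin \cite{BM} computed one-sided filters for ARIMA components. Formulas for finite and two-sided samples were obtained by McElroy and Maravall \cite{MM} for correlated components, and by McElroy and Trimbur \cite{MT} for finite dimensional, possibly cointegrated, series. Recently Kryhin, Mouzykantskii and Sudhir \cite{KMS} constructed causal filters without factorization for scalar spectra with power asymptotics.

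Periodically correlated processes were filtered by Dubovets'ka and Moklyachuk \cite{DM}. Luz and Moklyachuk studied extrapolation \cite{LMe}, interpolation \cite{LMi} and filtering \cite{LM} of processes with periodically correlated increments. The result closest to ours is Theorem 2.1 of \cite{LM}. It gives the optimal estimate under three restrictions: the signal and the noise are uncorrelated and have spectral densities; the sum of the densities satisfies a minimality condition; and $A\xi$ is a summable combination of $d$th increments. As noted in \cite{LM}, the last restriction excludes general functionals with a finite interval of integration. Theorem 3.1 of \cite{LM} uses canonical factorizations in place of minimality and keeps the other two restrictions.

We remove all three restrictions. We require a summability condition on $a$, which holds for every square integrable kernel with compact support, and condition \eqref{C} on the observations, which is implicit in \cite{LM}. Our main result, Theorem \ref{main}, identifies the least long-run error over all initial values of the signal as
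\[
\Delta_*=\int\frac{q(\lambda)}{|1-e^{i\lambda}|^{2r}}\,d\mu(\lambda)+\sum_{m\ge1}\|y_m\|^2\in[0,\infty].
\]
Here $r\le d$ is determined by $a$, $q$ is the spectral density of a two-sided estimation error, and $y_m$ are $r$-fold tail sums of explicit Fourier coefficients. The functionals of \cite{LM} have $r=0$. In that case the argument is the classical innovation method, carried out without regularity assumptions. The main new content is the case $r\ge1$. There the errors obey a recursion driven by a Hilbert space contraction, and we adapt the ideas of Browder \cite{Bro} and of Butzer and Westphal \cite{BW} on bounded ergodic sums. We do not consider the minimax problems of \cite{LM}.

Section \ref{s1} describes the spectral representation and shows that the minimality condition fails for all mean square continuous processes. Section \ref{s2} contains the main theorem. In Section \ref{s3} we express $\Delta_*$ through regularizations of the matrices of \cite{LM}, and determine the least averaged error on a finite horizon up to a factor depending only on $r$. Section \ref{s4} gives simpler criteria of finite error for some classes of spectral densities. The theorems are proved in the Appendix.

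\section{Stochastic processes with periodically correlated $d$th increments}\label{s1}

Let $H=L_2(\Omega,\mathcal F,\mathsf P)$ be the complex Hilbert space of random variables. Inner products are linear in the first argument, and $P_{\mathcal M}$ is the orthogonal projection on $\mathcal M$. A process is a measurable, locally square integrable function $\mathbb R\to H$. Fix $T>0$ and integers $d,\tau\ge1$, and put
\[
L=\tau T,\qquad \xi^{(p)}(t)=\sum_{l=0}^p(-1)^l\binom pl\xi(t-lL).
\]

\begin{ozn}
Processes $\xi$ and $\eta$ have jointly periodically correlated $d$th increments if the second moments of the pair $(\xi^{(d)},\eta^{(d)})$, including the mixed ones, are invariant under the time shift by $T$.
\end{ozn}

This is assumed throughout. We cut the time axis into blocks of length $L$, so that the step of the increments is one block. Put $K=L_2([0,L))$ and define Hilbert--Schmidt operators $X_n,Z_n:K\to H$, $n\in\mathbb Z$, by
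\[
X_nv=\int_0^Lv(u)\xi^{(d)}(nL-u)du,\qquad Z_nv=\int_0^Lv(u)\zeta^{(d)}(nL-u)du.
\]
Let $\cH$ be the closed span of the ranges of all $X_j$ and $Z_j$. Let $\cZ$ be the closed span of the ranges of all $Z_j$, and $\cZ_n$ that of $Z_j$, $j\le n$. There is a unitary operator $U$ on $\cH$ with $UX_n=X_{n+1}$ and $UZ_n=Z_{n+1}$.

The spectral measure of the stationary sequence $(X_n,Z_n)$ takes values in the nonnegative trace class operators on $K\oplus K$. It has a density with respect to any finite measure that dominates its trace (see, e.g., \cite{DR}). Choose such a measure on $[-\pi,\pi)$ in the form $d\mu=d\lambda/2\pi+d\mu_s$, where $\mu_s$ is carried by a Lebesgue null set $\Lambda$. Then
\begin{gather*}
\la X_nv,X_0w\ra=\int e^{in\lambda}\la fv,w\ra d\mu,\qquad
\la Z_nv,Z_0w\ra=\int e^{in\lambda}\la sv,w\ra d\mu,\\
\la X_nv,Z_0w\ra=\int e^{in\lambda}\la kv,w\ra d\mu
\end{gather*}
for operator functions $f,s,k$ with integrable trace norms. If the increments of $\xi$ and $\eta$ are uncorrelated, then $k=f$ and $s=f+g$, where $g$ is the density of the noise increments. The scalar factor that \cite{LM} writes in front of the densities is absorbed in them here.

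Denote by $s^{-1/2}$ the inverse of the restriction of $s^{1/2}$ to $(\ker s)^\perp$. For $\mu$-almost all $\lambda$ we have $|\la kv,w\ra|^2\le\la fv,v\ra\la sw,w\ra$ for all $v,w$. Hence
\[
V=s^{-1/2}k
\]
is defined on the whole of $K$, and $V^*V\le f$. Put $z=e^{-i\lambda}$ and
\[
\cL=\{\phi\in L_2(\mu;K):\ \phi(\lambda)\perp\ker s(\lambda)\ \ \mu\text{-a.e.}\}.
\]
Let $\cL_0$ be the closure in $\cL$ of the functions $s^{1/2}G(z)$, where $G$ is a polynomial with coefficients in $K$.

Choose an orthonormal basis $\{\varepsilon_p\}$ of the innovation space $\cZ_0\ominus\cZ_{-1}$. It may be empty, finite or infinite. The vectors $U^m\varepsilon_p$, $m\ge1$, form an orthonormal basis of $\cZ\ominus\cZ_0$. Define
\[
\theta_p(\lambda)=\sum_{j\ge0}e^{ij\lambda}Z_j^*\varepsilon_p\quad(\lambda\notin\Lambda),\qquad\theta_p(\lambda)=0\quad(\lambda\in\Lambda).
\]
The series converges in $L_2$, because $Z_j^*\varepsilon_p=Z_0^*U^{-j}\varepsilon_p$ and $Z_0$ is Hilbert--Schmidt. Its coefficients are those of the Wold decomposition of $Z_n$. They always exist, and up to the choice of the basis they are determined by $s\,d\mu$.

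\begin{lema}\label{iso}
a) There is a unitary map $\cI:\cL\to\cZ$ with $\cI(e^{in\lambda}s^{1/2}v)=Z_nv$. It satisfies $\cI\cL_0=\cZ_0$ and $\cI(z\phi)=U^{-1}\cI\phi$.

b) Let $b_j\in K$, $\sum_{j\ge0}\|b_j\|<\infty$, $B(z)=\sum b_jz^j$ and $\beta=\sum X_{-j}b_j$. Then $P_{\cZ}\beta=\cI(VB)$. The spectral measure of $\beta-P_{\cZ}\beta$ with respect to $U$ is $q\,d\mu$, where
\begin{equation}\label{q}
q=\la fB,B\ra-\|VB\|^2 .
\end{equation}

c) The functions $\psi_p=s^{-1/2}\theta_p$ are defined $\mu$-a.e., and $\cI\psi_p=\varepsilon_p$.
\end{lema}

\begin{proof}
a) The map preserves inner products. If $\phi\in\cL$ is orthogonal to all $e^{in\lambda}s^{1/2}v$, then the measures $\la s^{1/2}\phi,v\ra d\mu$ have zero Fourier coefficients. So $s^{1/2}\phi=0$, and $\phi=0$.

b) The vectors $\beta$ and $\cI(VB)$ have the same inner products with all $Z_nw$. Their spectral measures are $\la fB,B\ra d\mu$ and $\|VB\|^2d\mu$, and $\cZ$ reduces $U$.

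c) Let $\phi=\cI^{-1}\varepsilon_p$. The measures $\la s^{1/2}\phi,v\ra d\mu$ and $\la\theta_p,v\ra d\mu$ have the same Fourier coefficients $\la\varepsilon_p,Z_jv\ra$, $j\in\mathbb Z$. Hence $s^{1/2}\phi=\theta_p$.
\end{proof}

The minimality condition of \cite{LM} has the form $\int s^{-1}d\lambda<\infty$, with matrices written in the trigonometric basis. As $s(\lambda)$ is compact, it has no bounded inverse. One may still ask for the diagonal entries $\|s^{-1/2}v\|^2$ to be integrable. For continuous processes even this is impossible.

\begin{prop}\label{nomin}
Let $\zeta^{(d)}$ be mean square continuous. Suppose that $v\in\ran s^{1/2}(\lambda)$ for Lebesgue almost all $\lambda$ and that $\int\|s^{-1/2}v\|^2d\lambda<\infty$. Then $v$, extended by zero, coincides a.e.\ with a continuous function on $\mathbb R$. In particular, $v$ is not an element of the trigonometric basis.
\end{prop}

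\begin{proof}
Put $w=\cI(\mathbf 1_{\Lambda^c}s^{-1/2}v)$. Then $\la Z_nv',w\ra=\delta_{n0}\la v',v\ra$ for all $v'\in K$. So the continuous function $t\mapsto\la w,\zeta^{(d)}(-t)\ra$ equals $v$ a.e.\ on $[0,L)$ and vanishes a.e.\ elsewhere.
\end{proof}

The same proof applies to the blocks of length $T$ used in \cite{LM}.

\section{Hilbert space projection method of filtering}\label{s2}

Functions on $[0,\infty)$ are extended by zero to $t<0$. For such a function $b$ we write $b_j(u)=b(jL+u)$, $u\in[0,L)$.

\begin{ozn}\label{order}
A kernel $a$ has order $r\in\{0,\dots,d\}$ if $a=b^{(d-r)}$, where $\sum_j(j+1)^r\|b_j\|<\infty$ and, in the case $r\ge1$, $\sum_jb_j\ne0$. For such a kernel we put
\[
A_n\xi=\int_0^\infty b(t)\xi^{(d-r)}(nL-t)dt,\qquad A\xi=A_0\xi.
\]
\end{ozn}

The integral converges absolutely, since the norm of the $j$th block of $\xi^{(d-r)}$ is $O(|j|^r)$. The functionals admitted in \cite{LM} are those of order $0$ that also satisfy $\sum(j+1)\|b_j\|<\infty$.

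\begin{lema}
If $\sum_j(j+1)^d\|a_j\|<\infty$, then $a$ has an order, and $A_n\xi=\int_0^\infty a(t)\xi(nL-t)dt$.
\end{lema}

\begin{proof}
Start with $r=d$ and $b=a$. If $r\ge1$ and $\sum b_j=0$, put $b'_j=\sum_{i\le j}b_i=-\sum_{i>j}b_i$. Then $b=(b')^{(1)}$, $\sum(j+1)^{r-1}\|b'_j\|<\infty$ and $j^r\|b'_j\|\to0$. Summation by parts shows that the integral is unchanged when $(b,r)$ is replaced by $(b',r-1)$. Repeat as long as possible.
\end{proof}

From now on $a$ has order $r$, and $B$, $\beta$, $q$ are built from $b$ as in Lemma \ref{iso}. With $\nabla$ denoting the backward difference in $n$, we have
\begin{equation}\label{diff}
\nabla^rA_n\xi=U^n\beta .
\end{equation}

Let $\cO_n$ be the closed span of the observations $\int\phi(t)\zeta(t)dt$, where $\phi\in L_2$ has compact support in $(-\infty,nL]$. The optimal estimate, its error and the averaged error are
\[
\widehat A_n\xi=P_{\cO_n}A_n\xi,\qquad\Delta_n=\E|A_n\xi-\widehat A_n\xi|^2,\qquad\oD_N=\frac1N\sum_{n=0}^{N-1}\Delta_n .
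\]
We assume that
\begin{equation}\label{C}
P_{\cH}\cO_0\subset\cZ_0 .
\end{equation}

\begin{remark}
Condition \eqref{C} holds if $\cO_0=\cZ_0$, which is how the observations are treated in \cite{LM}. It also holds if the values of $\zeta$ on $(-dL,0]$ are orthogonal to $\cH$, which is the analogue of Assumption A of Bell \cite{Bell}. Some condition of this kind is needed. A random periodic term added to the noise does not change the spectral densities, but its Fourier coefficients may span $\cH$.
\end{remark}

The increments and the observations do not determine the signal. We call the pair $(\xi+\chi,\eta-\chi)$ an \emph{initialization} of the model if $\chi$ is a process with $\chi^{(d)}=0$. The process $\chi$ may be correlated with the increments. All initializations have the same increments and the same observations, but for $r\ge1$ their errors may differ. Put
\[
\Delta_N^{\min}=\inf\oD_N,
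\]
where the infimum is taken over all initializations.

Let $\cN=\cH\ominus\cZ_0$ and $\Pi=P_{\cN}$. Define a contraction $S$ on $\cN$ and a vector $e\in\cN$ by
\[
S=\Pi U^{-1}|_{\cN},\qquad e=\Pi\beta .
\]
Since $U^{-1}\cZ_0\subset\cZ_0$, we have $\Pi U^{-1}=S\Pi$ on $\cH$.

\begin{lema}\label{rec}
Let \eqref{C} hold.

a) For every initialization and $n\ge0$, the vectors $x_n=\Pi U^{-n}P_{\cH}A_n\xi$ satisfy $P_{\cH}(A_n\xi-\widehat A_n\xi)=U^nx_n$, and
\begin{equation}\label{R}
\sum_{l=0}^r(-1)^l\binom rlS^lx_{n-l}=e,\qquad n\ge r.
\end{equation}

b) For every solution $(x_n)_{n\ge0}$ of \eqref{R} in $\cN$ there is an initialization with $A_n\xi=U^nx_n$ for $0\le n<r$ and $\Delta_n=\|x_n\|^2$ for all $n\ge0$.

Consequently, $\Delta_N^{\min}$ is the infimum of $N^{-1}\sum_{n=0}^{N-1}\|x_n\|^2$ over the solutions of \eqref{R}.
\end{lema}

\begin{proof}
a) By \eqref{C}, the space $\cO'=\cO_0\ominus\cZ_0$ is orthogonal to $\cH$. For $n\ge0$ the space $\cO_n$ is generated by $\cO_0$ and $\cZ_n$. Therefore
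\begin{equation}\label{On}
\cO_n=\cZ_n\oplus\cO',\qquad \cO'\perp\cH .
\end{equation}
It follows that $P_{\cH}(I-P_{\cO_n})=P_{\cH}-P_{\cZ_n}=U^n\Pi U^{-n}P_{\cH}$. Applying $\Pi U^{-n}P_{\cH}$ to \eqref{diff} gives \eqref{R}.

b) Let $r\ge1$. As $\sum b_j\ne0$, there is an integer $\nu$ with $\int b(t)e^{-2\pi i\nu t/L}dt\ne0$. The functions $\chi_l(t)=t^{d-r+l}e^{2\pi i\nu t/L}$, $0\le l<r$, satisfy $\chi_l^{(d)}=0$, and $A_n\chi_l$ is a polynomial in $n$ of exact degree $l$. Adding to $\xi$ a combination of the $\chi_l$ with coefficients in $H$, we can thus achieve $A_n\xi=U^nx_n$ for $0\le n<r$. For $r=0$ no change is needed. Now \eqref{diff} gives $A_n\xi\in\cH$ for all $n\ge0$, and by \eqref{On} the errors lie in $\cH$ too. A solution of \eqref{R} is determined by its first $r$ terms, so these errors are $U^nx_n$.
\end{proof}

Define vectors $c_m=(c_{mp})_p\in\ell_2$ by
\begin{equation}\label{c}
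c_{mp}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-im\lambda}\la VB,\psi_p\ra d\lambda,\qquad m\ge1 .
\end{equation}
Let $y=(y_m)_{m\ge1}$ be obtained from $c=(c_m)_{m\ge1}$ by applying $r$ times the tail summation $(u_m)\mapsto(\sum_{j\ge m}u_j)$. Put $\Sigma=\sum_m\|y_m\|^2$ if all these series converge in norm, and $\Sigma=\infty$ otherwise. Finally, put
\begin{equation}\label{Dstar}
\Delta_*=\int\frac{q}{|1-z|^{2r}}\,d\mu+\Sigma .
\end{equation}
At $\lambda=0$ we use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. For $r=0$ the denominator is $1$.

\begin{lema}\label{eq}
The equation $(I-S)^rx=e$ has a solution in $\cN$ if and only if $\Delta_*<\infty$. Its solution of least norm satisfies $\|x\|^2=\Delta_*$. Moreover,
\begin{equation}\label{var}
\Sigma=\inf_{\phi\in\cL_0}\int\frac{\|VB-\phi\|^2}{|1-z|^{2r}}\,d\mu .
\end{equation}
If $\Sigma<\infty$, the infimum is attained at the following element of $\cL_0$:
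\begin{equation}\label{h}
h=VB-(1-z)^r\sum_{m\ge1}\sum_py_{mp}e^{im\lambda}\psi_p .
\end{equation}
\end{lema}

\begin{proof}
We have $\cN=(\cH\ominus\cZ)\oplus(\cZ\ominus\cZ_0)$. Identify the second summand with a sequence space by means of the basis $U^m\varepsilon_p$. Then $S$ is the direct sum of $U^{-1}$ and the shift $(u_m)\mapsto(u_{m+1})$. By Lemma \ref{iso}, $e=(\beta-P_{\cZ}\beta)\oplus c$.

By the spectral theorem, the equation $(I-U^{-1})^rx'=\beta-P_{\cZ}\beta$ is solvable in $\cH\ominus\cZ$ exactly when the integral in \eqref{Dstar} is finite. That integral is then the least value of $\|x'\|^2$.

For square summable sequences, the relation $(I-S)u=v$ means $u_m-u_{m+1}=v_m$. Since $u_m\to0$, it is equivalent to $u_m=\sum_{j\ge m}v_j$. So $(I-S)^ru=c$ has a square summable solution exactly when $\Sigma<\infty$, and the only such solution is $y$. This proves the first two assertions, with $x=x'\oplus y$.

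Let the integral in \eqref{var} be finite, and put $\phi_1=(VB-\phi)/(1-z)^r\in\cL$. Then $(I-S)^r\Pi\cI\phi_1=\Pi\cI(VB-\phi)=c$, whence $\Sigma\le\|\phi_1\|^2$. Conversely, if $\Sigma<\infty$, then $\Pi\cI h=c-(I-S)^ry=0$. So $h\in\cL_0$, and the integral for $\phi=h$ equals $\Sigma$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $\xi$ and $\eta$ have jointly periodically correlated $d$th increments with an arbitrary spectral measure. Let \eqref{C} hold, let $a$ have order $r$, and let $\Delta_*$ be given by \eqref{q}, \eqref{c} and \eqref{Dstar}.

a) We have $\lim_{N\to\infty}\Delta_N^{\min}=\Delta_*$ in $[0,\infty]$. In particular, if $\Delta_*=\infty$, then $\oD_N\to\infty$ for every initialization.

b) Let $\Delta_*<\infty$. With the spectral characteristic $h$ from \eqref{h}, define the causal recursive filter
\[
F_n=0\quad(0\le n<r),\qquad\nabla^rF_n=\cI(e^{in\lambda}h)\quad(n\ge r).
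\]
There is an initialization for which $\widehat A_n\xi=F_n$ and $\Delta_n=\Delta_*$ for all $n\ge0$.

c) Let $\Delta_*<\infty$, and let $x$ be the solution of least norm from Lemma \ref{eq}. For every initialization, $\Gamma_n=A_n\xi-F_n-U^nx$ is a polynomial in $n\ge0$ of degree less than $r$, and
\[
\widehat A_n\xi=F_n+P_{\cO_n}\Gamma_n,\qquad|\oD_N-\Delta_*-\gamma_N^2|\le2\delta_N\gamma_N\quad(N>r).
\]
Here $\gamma_N^2=N^{-1}\sum_{n=0}^{N-1}\|\Gamma_n-P_{\cO_n}\Gamma_n\|^2$, and the numbers $\delta_N\to0$ do not depend on the initialization.

d) If $r=0$, then always $\widehat A_0\xi=\cI h$ and $\Delta_0=\Delta_*<\infty$. If $r=1$, then for every initialization $\sup_{n\ge0}\Delta_n<\infty$ if and only if $\Delta_*<\infty$, and in this case
\[
\lim_{N\to\infty}\oD_N=\Delta_*+\operatorname{dist}^2\Big(A_0\xi-x,\ \bigcup_n\cO_n\Big).
\]
\end{thm}

\begin{proof}
The proof is given in the Appendix.
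\end{proof}

\begin{remark}
The two terms of \eqref{Dstar} correspond to the final error and the revision error of the signal extraction literature \cite{Pie80}. A filter with transfer function $G$ has the spectral characteristic $s^{1/2}G$ in our normalization. We use this normalization because $s^{-1/2}h$ need not take values in $K$.
\end{remark}

\section{Filtering based on regularization of the spectral densities}\label{s3}

Formula \eqref{Dstar} involves the Wold coefficients. We now express $\Delta_*$ through the spectral densities alone. For $\epsilon>0$ put $s_\epsilon=s+\epsilon I$ and define block matrices
\begin{align*}
(\mathbf P_\epsilon)_{l,j}&=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i(l-j)\lambda}s_\epsilon^{-1}d\lambda,&&l,j\ge1,\\
(\mathbf R_\epsilon)_{l,j}&=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i(l+j)\lambda}s_\epsilon^{-1}k\,d\lambda,&&l\ge1,\ j\ge0,\\
(\mathbf Q_\epsilon)_{l,j}&=\int e^{i(l-j)\lambda}(f-k^*s_\epsilon^{-1}k)\,d\mu,&&l,j\ge0.
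\end{align*}
The inverse of $\mathbf P_\epsilon$ is understood as a quadratic form:
\[
\la\mathbf u,\mathbf P_\epsilon^{-1}\mathbf u\ra=\sup_{\mathbf v}\big(2\operatorname{Re}\la\mathbf u,\mathbf v\ra-\la\mathbf P_\epsilon\mathbf v,\mathbf v\ra\big),
\]
where $\mathbf v$ runs over the finitely supported sequences in $K$. For $0<\rho<1$ let $\mathbf b_\rho$ be the sequence of Taylor coefficients of $B_\rho(z)=B(z)/(1-\rho z)^r$.

\begin{thm}\label{reg}
Under the assumptions of Theorem \ref{main}, the monotone limit
\[
D(\rho)=\lim_{\epsilon\downarrow0}\Big(\la\mathbf R_\epsilon\mathbf b_\rho,\mathbf P_\epsilon^{-1}\mathbf R_\epsilon\mathbf b_\rho\ra+\la\mathbf Q_\epsilon\mathbf b_\rho,\mathbf b_\rho\ra\Big)
\]
exists and equals $\|(I-\rho S)^{-r}e\|^2$. Moreover, $\lim_{\rho\uparrow1}D(\rho)=\Delta_*$ in $[0,\infty]$.
\end{thm}

\begin{remark}
Suppose that $\mu_s=0$, that the densities act on a fixed finite dimensional subspace of $K$, and that $\|s^{-1}\|$, computed on this subspace, is integrable. Then the proof works with $\epsilon=0$. For $r=0$ it gives $\Delta_0=\la\mathbf R\mathbf b,\mathbf P^{-1}\mathbf R\mathbf b\ra+\la\mathbf Q\mathbf b,\mathbf b\ra$, which is the error formula of \cite[Theorem 2.1]{LM} in our notation.
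\end{remark}

The function $D$ also describes the error on a finite horizon, whether or not $\Delta_*$ is finite.

\begin{thm}\label{rate}
Let the assumptions of Theorem \ref{main} hold with $r\ge1$. There is a constant $C_r$, depending only on $r$, such that for all $N>r$
\[
C_r^{-1}D(1-1/N)\le\Delta_N^{\min}\le C_rD(1-1/N).
\]
If $r=1$, then also $\oD_N\le C_1\big(D(1-1/N)+\Delta_0\big)$ for every initialization.
\end{thm}

Both theorems are proved in the Appendix.

\section{Criteria of finite error in some classes of spectral densities}\label{s4}

In this section the assumptions of Theorem \ref{main} hold and $r\ge1$. In the examples we take $\tau=1$, prescribe the increments, and put $\xi=\eta=0$ on $(-dL,0]$. Then $\cO_0=\cZ_0$, so \eqref{C} holds. The increments in the examples are mean square continuous and vanish at the multiples of $L$, and hence so do $\xi$ and $\eta$.

\subsection{Spectral densities with a smooth two-sided filter}

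A solution $W$ of $sW=kB$ is the transfer function of the optimal two-sided filter. If it is smooth enough at $\lambda=0$, the first term of \eqref{Dstar} alone decides whether the error is finite. We write $C^\alpha$ for the H\"older class of order $\alpha$.

\begin{thm}\label{smooth}
a) Suppose that on a neighbourhood of $\lambda=0$ the measure $\mu_s$ vanishes, $\|s\|$ is bounded, and $kB=sW$ for a $K$-valued function $W\in C^\alpha$ with $\alpha>r-1/2$. Then $\Delta_*<\infty$ if and only if $\int q\lambda^{-2r}d\mu<\infty$. Moreover,
\[
1+\Delta_N^{\min}\asymp1+\int\frac{q\,d\mu}{(\lambda^2+N^{-2})^r},\qquad N\to\infty.
\]

b) The exponent is sharp. For every $1\le r\le d$ there are mean square continuous uncorrelated processes $\xi,\eta$ and a compactly supported kernel of order $r$ such that the assumptions of a) hold with $\alpha=r-1/2$, while $q\equiv0$ and $\Delta_*=\infty$.
\end{thm}

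\subsection{Spectral densities of rank one}

Suppose that the increments of the signal and the noise are uncorrelated, that $\mu_s=0$, and that both densities are scalar multiples of the projection on a fixed unit vector $\varphi\in K$. We denote the scalar factors again by $f$ and $g$. This case contains the problem for scalar time series.

A weight $s$ on the circle belongs to the Muckenhoupt class $A_2$ if the product of the averages of $s$ and $1/s$ over an arc is bounded uniformly in the arc. Examples are the measurable functions $s\asymp|\lambda|^\gamma$ with $|\gamma|<1$. The next theorem is a counterpart of the rule of Pierce \cite{Pie79} that requires no continuity of the densities.

\begin{thm}\label{scalar}
In the setting of this subsection let $f+g\in A_2$ and $\la B(1),\varphi\ra\ne0$. Then $\Delta_*<\infty$ if and only if at least one of the functions $f\lambda^{-2r}$ and $g\lambda^{-2r}$ is integrable.
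\end{thm}

Causality is essential here. For $f=\mathbf 1_{\{\lambda>0\}}$ and $g=\mathbf 1_{\{\lambda<0\}}$ we have $q=0$ a.e., while $\Delta_*=\infty$. Theorems \ref{smooth} and \ref{scalar} are proved in the Appendix.

\subsection{Spectral densities of infinite rank}

In infinite rank the error can be finite although the signal and the noise have a unit root in every direction.

\begin{example}
Let $d=1$, let $f_0,g_0$ be nonnegative trace class operators, and put $s_0=f_0+g_0$. Consider uncorrelated increments with the densities
\[
f=f_0,\qquad g=g_0+\sigma^2|1-z|^2s_0,\qquad\sigma^2=\frac{\vartheta}{(1-\vartheta)^2},\quad0<\vartheta<1.
\]
The blocks of the signal form a random walk. The blocks of the noise form a random walk plus a white noise. Let $a\ne0$ be supported in $[0,L)$, so that $r=1$ and $B=a$. Put $v=s_0^{-1/2}f_0a$ and
\[
\kappa(a)=\la f_0a,a\ra-\|v\|^2=\inf_{u\in K}\big(\la f_0(a-u),a-u\ra+\la g_0u,u\ra\big).
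\]
This is the quadratic form of the parallel sum of $f_0$ and $g_0$ \cite{FW}.

Here $s=(1-\vartheta)^{-2}|1-\vartheta z|^2s_0$. Hence $\theta_p=(1-\vartheta)^{-1}(1-\vartheta\bar z)s_0^{1/2}u_p$, where $\{u_p\}$ is an orthonormal basis of $(\ker s_0)^\perp$. We find
\[
q=\kappa(a)+\frac{\vartheta|1-z|^2}{|1-\vartheta z|^2}\|v\|^2,\quad c_{mp}=(1-\vartheta)\vartheta^m\la v,u_p\ra,\quad y_{mp}=\vartheta^m\la v,u_p\ra.
\]
So $\Delta_*=\infty$ if $\kappa(a)>0$. If $\kappa(a)=0$, then
\begin{equation}\label{ex}
\Delta_*=\frac{\vartheta+\vartheta^2}{1-\vartheta^2}\|v\|^2=\frac{\sqrt{1+4\sigma^2}-1}{2}\,\la f_0a,a\ra .
\end{equation}

Now let $f_0$ be the covariance operator of the Brownian bridge on $[0,L]$. Let $g_0$ be that of the bridge multiplied by a positive, continuous, nowhere differentiable function $w$. Both operators are injective. The range of $f_0^{1/2}$ is the Sobolev space $H_0^1$, and the range of $g_0^{1/2}$ is $wH_0^1$. These spaces meet only in $0$, since otherwise $w$ would be absolutely continuous on some interval.

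The parallel sum is dominated by both $f_0$ and $g_0$. By the lemma of Douglas \cite{Dou}, the range of its square root lies in both ranges, so the parallel sum is zero. Thus \eqref{ex} holds for every $a\ne0$, although both $A_n\xi$ and $A_n\eta$ contain a nondegenerate random walk.
\end{example}

\section*{Appendix}

\emph{\textbf{Proof of Theorem \ref{main}.}}

We begin with an averaging inequality. Let $(v_n)$ solve \eqref{R} with some right-hand side $e_0$, let $N>r$, and put $\bar v=N^{-1}\sum_{n=0}^{N-1}v_n$. Sum the equations over $r\le n<N$. For each $l$, the sum $\sum_{n=r}^{N-1}v_{n-l}$ differs from $N\bar v$ by $r$ terms. The Cauchy--Schwarz inequality gives
\begin{equation}\label{av}
\Big\|(I-S)^r\bar v-\Big(1-\frac rN\Big)e_0\Big\|\le2^r\sqrt{\frac rN}\,\Big(\frac1N\sum_{n=0}^{N-1}\|v_n\|^2\Big)^{1/2}.
\end{equation}

\emph{Part c).} Write $x=x'\oplus y$ as in the proof of Lemma \ref{eq}. We have
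\[
(I-U^{-1})^rx'=\beta-\cI(VB),\qquad(I-U^{-1})^ry=\cI(VB-h).
\]
Hence $\nabla^r(F_n+U^nx)=U^n\beta$ for $n\ge r$. By \eqref{diff}, $\nabla^r\Gamma_n=0$, so $\Gamma_n$ is a polynomial of degree less than $r$ (zero if $r=0$).

Since $h\in\cL_0$, we have $F_n\in\cZ_n$. By \eqref{On}, $U^nx\perp\cO_n$. This proves the formula for $\widehat A_n\xi$ and shows that
\begin{equation}\label{err}
A_n\xi-\widehat A_n\xi=U^nx+u_n,\qquad u_n=\Gamma_n-P_{\cO_n}\Gamma_n.
\end{equation}
By Lemma \ref{rec}, $P_{\cH}u_n=U^nv_n$, where $v_n=x_n-x$ solves \eqref{R} with zero right-hand side. Therefore $\|v_n\|\le\|u_n\|$, $\|\bar v\|\le\gamma_N$, and
\[
\oD_N=\Delta_*+\gamma_N^2+2\operatorname{Re}\la\bar v,x\ra.
\]
For any $w\in\cN$ we have
\[
\la\bar v,x\ra=\la\bar v,x-(I-S^*)^rw\ra+\la(I-S)^r\bar v,w\ra.
\]
So \eqref{av} gives $|\la\bar v,x\ra|\le\delta_N\gamma_N$, where
\[
\delta_N=\inf_{w\in\cN}\Big(\|x-(I-S^*)^rw\|+2^r\sqrt{r/N}\,\|w\|\Big).
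\]
The solution of least norm is orthogonal to $\ker(I-S)^r$. Hence it lies in the closure of $\ran(I-S^*)^r$, and $\delta_N\to0$.

\emph{Part b).} Apply Lemma \ref{rec} b) to the constant solution $x_n=x$. For the resulting initialization, $\Gamma_n=0$ for $0\le n<r$, and so for all $n\ge0$. The claim follows from \eqref{err}.

\emph{Part a).} If $\Delta_*<\infty$, parts b) and c) give $\Delta_*-\delta_N^2\le\Delta_N^{\min}\le\Delta_*$.

Suppose now that $\liminf\Delta_N^{\min}<\infty$. By Lemma \ref{rec}, along a sequence $N\to\infty$ there are solutions of \eqref{R}, depending on $N$, for which $N^{-1}\sum_{n<N}\|x_n\|^2$ stays bounded. Their averages are bounded and have a weak limit point $x$. By \eqref{av}, $(I-S)^rx=e$, and Lemma \ref{eq} gives $\Delta_*<\infty$. So $\Delta_*=\infty$ implies $\Delta_N^{\min}\to\infty$.

\emph{Part d).} For $r=0$ we have $x=e$ and $\Gamma_n=0$. For $r=1$ and $\Delta_*<\infty$, the vector $\Gamma_n=A_0\xi-x$ does not depend on $n$. So $\|u_n\|$ decreases to its distance from $\bigcup\cO_n$, and the claim follows from \eqref{err} and part c). For $\Delta_*=\infty$ it follows from part a). \qed

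\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{reg}.}}

The function $B_\rho$ corresponds to the vector $\beta_\rho=(I-\rho U^{-1})^{-r}\beta$, and $\Pi\beta_\rho=(I-\rho S)^{-r}e$. Put
\[
D_\epsilon=\inf_G\Big(\|\beta_\rho-\cI(s^{1/2}G)\|^2+\epsilon\int\|G\|^2d\mu\Big),
\]
where $G$ runs over the $K$-valued polynomials in $z$. Interchanging the infima in $\epsilon$ and $G$, we see that $D_\epsilon\downarrow\|\Pi\beta_\rho\|^2$ as $\epsilon\downarrow0$. Completing the square gives
\[
D_\epsilon=\la\mathbf Q_\epsilon\mathbf b_\rho,\mathbf b_\rho\ra+\inf_G\int\|u-s_\epsilon^{1/2}G\|^2d\mu,\qquad u=s_\epsilon^{-1/2}kB_\rho\in L_2(\mu;K).
\]
The last infimum equals $\|P_{\mathcal M}u\|^2$, where $\mathcal M$ is the orthogonal complement of the functions $s_\epsilon^{1/2}G$ in $L_2(\mu;K)$.

For finitely supported $\mathbf v=(v_l)_{l\ge1}$, the functions
\[
\phi_{\mathbf v}=\mathbf 1_{\Lambda^c}\,s_\epsilon^{-1/2}\sum_{l\ge1}v_le^{il\lambda}
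\]
belong to $\mathcal M$. We claim that they are dense in $\mathcal M$. Let $\phi\in\mathcal M$ and $C=s_\epsilon^{1/2}\phi\in L_1(\mu;K)$. Then $\int e^{ij\lambda}C\,d\mu=0$ for $j\ge0$. By the F.\ and M.\ Riesz theorem, applied to each coordinate, $C$ vanishes $\mu_s$-a.e. Its Fourier series contains only positive powers of $e^{i\lambda}$.

Let $o_n$ be the outer function of $e^{i\lambda}$ with modulus $\min(1,n/\|C\|)$ and $o_n(0)>0$. Since $\log^+\|C\|$ is integrable, $o_n(0)\to1$. As $|o_n|\le1$, this implies that $o_n\to1$ in measure, and so $o_n\phi\to\phi$ in norm. The function $o_nC$ is bounded. Its Fej\'er means are uniformly bounded polynomials in positive powers of $e^{i\lambda}$, and they converge to it in measure. As $\|s_\epsilon^{-1}\|$ is integrable, their products with $s_\epsilon^{-1/2}$ converge to $o_n\phi$ in norm. The claim follows.

Finally, $\la u,\phi_{\mathbf v}\ra=\la\mathbf R_\epsilon\mathbf b_\rho,\mathbf v\ra$ and $\|\phi_{\mathbf v}\|^2=\la\mathbf P_\epsilon\mathbf v,\mathbf v\ra$. Therefore
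\[
\|P_{\mathcal M}u\|^2=\sup_{\mathbf v}\big(2\operatorname{Re}\la u,\phi_{\mathbf v}\ra-\|\phi_{\mathbf v}\|^2\big)=\la\mathbf R_\epsilon\mathbf b_\rho,\mathbf P_\epsilon^{-1}\mathbf R_\epsilon\mathbf b_\rho\ra,
\]
which proves the first assertion.

For the second assertion we may assume $r\ge1$. Put $J=(1-\rho)(I-\rho S)^{-1}$. Since $S$ is a contraction,
\begin{equation}\label{J}
\|J\|\le1,\quad I-J=\rho(I-S)(I-\rho S)^{-1},\quad\|(I-S)(I-\rho S)^{-1}\|\le2.
\end{equation}
Let $\Delta_*<\infty$. The solution $x$ of least norm is orthogonal to $\ker(I-S)$, which equals $\ker(I-S^*)$ for a contraction. So $x$ lies in the closure of $\ran(I-S)$, and \eqref{J} gives $Jx\to0$ as $\rho\uparrow1$. Hence
\[
(I-\rho S)^{-r}e=\rho^{-r}(I-J)^rx\to x,
\]
and $D(\rho)\to\Delta_*$. Conversely, if $D(\rho)$ is bounded along a sequence $\rho\uparrow1$, then a weak limit point of $(I-\rho S)^{-r}e$ solves $(I-S)^rx=e$. Thus $\Delta_*<\infty$. \qed

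\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{rate}.}}

Put $\rho=1-1/N$ and $u=(I-\rho S)^{-r}e$, so that $D(\rho)=\|u\|^2$. The letter $C$ denotes constants depending only on $r$.

\emph{Upper bound.} Choose polynomials $p_1,p_2$ with $t^rp_1(t)+(1-t)^rp_2(t)=1$. Substituting $t=J$ and using \eqref{J}, we get
\[
e=e_1+(I-S)^ru_1,\qquad e_1=N^{-r}p_1(J)u,\quad u_1=\rho^rp_2(J)u.
\]
Here $\|u_1\|+N^r\|e_1\|\le C\|u\|$. Put
\[
x_n=u_1+\sum_{j=0}^{n-r}\binom{j+r-1}{r-1}S^je_1,
\]
where the sum is empty for $n<r$. The generating function of $x_n-u_1$ is $t^r(1-t)^{-1}(I-tS)^{-r}e_1$, so $(x_n)$ solves \eqref{R}. For $n<N$ we have $\|x_n\|\le\|u_1\|+\binom nr\|e_1\|\le C\|u\|$. Lemma \ref{rec} gives $\Delta_N^{\min}\le C\|u\|^2$.

If $r=1$, then \eqref{diff} and \eqref{On} give, for every initialization,
\[
A_n\xi-\widehat A_n\xi=(I-P_{\cO_n})A_0\xi+U^n\sum_{j=0}^{n-1}S^je.
\]
For $n<N$ the norm of this vector is at most $\Delta_0^{1/2}+2\|u_1\|+N\|e_1\|$. This proves the last assertion.

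\emph{Lower bound.} Let $\omega(t)=t^r(1-t)^r$ on $[0,1]$ and $\omega(t)=0$ elsewhere. Take weights $w_n$ proportional to $\omega\big((n-r+1)/(N-r+1)\big)$, with $\sum w_n=1$. They are supported in $r\le n<N$. Since the $(r-1)$th derivative of $\omega$ is Lipschitz, $|\nabla^lw_n|\le CN^{-1-l}$ for $0\le l\le r$ and all $n$.

Let $(x_n)$ solve \eqref{R}, and put $M^2=N^{-1}\sum_{n<N}\|x_n\|^2$. Summation by parts gives
\[
\Big\|\sum_nw_n\nabla^lx_n\Big\|\le CN^{-l}M,\qquad0\le l\le r.
\]
The identity $x_n-Sx_{n-1}=(I-S)x_n+S\nabla x_n$ allows us to write \eqref{R} as $(I-S+S\nabla)^rx_n=e$. Averaging with the weights $w_n$, we obtain
\[
e=\sum_{l=0}^r\binom rl(I-S)^{r-l}S^l\sum_nw_n\nabla^lx_n.
\]
By \eqref{J}, $\|(I-\rho S)^{-r}(I-S)^{r-l}\|\le2^{r-l}N^l$. Hence $\|u\|\le CM$, and Lemma \ref{rec} completes the proof. \qed

\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{smooth}.}}

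a) We may assume $\alpha<r$. The Taylor expansion of $W$ at $0$ can be rewritten in powers of $1-z$. This gives a polynomial $G(z)$ with $\|W-G\|=O(|\lambda|^\alpha)$. Near $\lambda=0$ we have $VB=s^{1/2}W$. So for $\phi=s^{1/2}G$ the integrand in \eqref{var} is $O(|\lambda|^{2\alpha-2r})$ near $0$. It is integrable away from $0$ as well, and therefore $\Sigma<\infty$. The criterion follows from \eqref{Dstar}.

The decomposition of $S$ in the proof of Lemma \ref{eq} gives
\[
D(\rho)=\int\frac{q\,d\mu}{|1-\rho z|^{2r}}+\|(I-\rho S)^{-r}(I-S)^ry\|^2.
\]
By \eqref{J} the last term is at most $4^r\Sigma$. For $\rho=1-1/N$ we have $|1-\rho z|^2\asymp\lambda^2+N^{-2}$. It remains to apply Theorem \ref{rate}.

b) Let $\varphi_1,\varphi_2$ be smooth orthonormal functions with compact supports in $(0,L)$. Put
\[
v(\lambda)=\delta\sum_{m\ge1}m^{-r-1/2}\cos m\lambda,
\]
with $\delta>0$ so small that $|v|\le1/2$. The bound $\sum_mm^{-3/2}\min(1,m|t|)=O(|t|^{1/2})$ shows that $v\in C^{r-1/2}$. Take uncorrelated increments whose densities vanish on $\{\varphi_1,\varphi_2\}^\perp$ and are given in the basis $\varphi_1,\varphi_2$ by
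\[
f=\frac12\begin{pmatrix}1+v&\sqrt{1-v^2}\\ \sqrt{1-v^2}&1-v\end{pmatrix},\qquad g=I-f.
\]
Let $b=\varphi_1$ and $a=b^{(d-r)}$. On the span of $\varphi_1,\varphi_2$ we have $s=I$ and $V=f$, and we may take $\psi_p=\varphi_p$. The function $W=f\varphi_1$ belongs to $C^{r-1/2}$. As $f$ is a projection, $q\equiv0$.

By \eqref{c}, $c_{m1}=\frac\delta4m^{-r-1/2}$. Applying $r$ tail summations gives $y_{m1}\asymp m^{-1/2}$. Hence $\Sigma=\infty$. \qed

\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{scalar}.}}

Replace $B$ by the scalar function $\la B,\varphi\ra$. Let $H^2(s)$ be the closure of the polynomials in $z$ in $L_2(s\,d\lambda)$. We have $q+s|fB/s-G|^2=f|B-G|^2+g|G|^2$. So \eqref{Dstar} and \eqref{var} give
\begin{equation}\label{sc}
\Delta_*=\inf_{G\in H^2(s)}\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f|B-G|^2+g|G|^2}{|1-z|^{2r}}\,d\lambda.
\end{equation}
The choices $G=0$ and $G=B$ prove sufficiency.

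Conversely, let the integral be finite for some $G$. Since $B\in C^r$ and $B(1)\ne0$, there is a polynomial $p_0(z)$ with $1-p_0B=O(|\lambda|^r)$. Replacing $G$ by $p_0G$, we may assume that $B=1$. Then $s|\operatorname{Im}G|^2\le f|1-G|^2+g|G|^2$, so
\[
u=\frac{G-\overline G}{(1-z)^r}\in L_2(s\,d\lambda).
\]
The space $L_2(s\,d\lambda)$ embeds continuously in $L_1$, because $1/s$ is integrable. In particular, the Fourier series of $G$ contains only nonnegative powers of $z$.

By the theorem of Hunt, Muckenhoupt and Wheeden \cite{HMW}, the Riesz projection is bounded on $L_2(s\,d\lambda)$ for $s\in A_2$. Thus $u=u_++u_-$ with $u_\pm\in L_2(s\,d\lambda)$, where $u_+$ contains the nonnegative and $u_-$ the negative powers of $z$. Consider
\[
p=G-(1-z)^ru_+=\overline G+(1-z)^ru_-.
\]
The first expression contains no negative powers of $z$, and the second contains no powers above $r-1$. So $p$ is a polynomial.

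As $(G-p)/(1-z)^r=u_+\in L_2(s\,d\lambda)$, the integral in \eqref{sc} with $B=1$ remains finite when $G$ is replaced by $p$. If $p(1)\ne1$, then $f\lambda^{-2r}$ is integrable. If $p(1)=1$, then $g\lambda^{-2r}$ is integrable. \qed

\end{document}
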